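\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ess}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Effective Size of a Sub-Gaussian Sketch for the Infinite-Dimensional Randomised SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch-Davies and Webb recently proved a tail bound for the randomised SVD of a Hilbert--Schmidt operator sketched with $\ell$ independent, isotropic, sub-Gaussian functionals. Their bound on the squared error never falls below twice the optimal rank-$k$ value. We find the worst case over this class of distributions, for each individual operator. A sketch with sub-Gaussian norm $K$, whose coordinates may be dependent, is at least as accurate as a Gaussian sketch with $(1-o(1))\ell/K^2$ columns, and a single distribution shows that this is sharp on every operator. In particular, with probability at least $1-e^{-t^2/2}$ the error factor is at most $1+k/(m-k)$, where $m=(\sqrt\ell-a-bt)^2/K^2$ and $a,b$ are the constants of the earlier bound. For $K=1$ we reduce the required oversampling from order $\sqrt k$ to order $\log k$. We also treat general covariance operators and the Nystr\"om method.
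\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 65F55; Secondary 60B20, 68W20.

\medskip
\noindent\textbf{Keywords.} Randomised numerical linear algebra, sub-Gaussian sketches, barrier method.

\section{Introduction}

This paper determines how much accuracy the randomised SVD can lose when a Gaussian sketch is replaced by an arbitrary isotropic sub-Gaussian one. The answer holds for every spectrum and in every dimension:
\begin{center}
\emph{In the worst case, $\ell$ samples with sub-Gaussian norm $K$ are worth $\ell/K^2$ Gaussian samples.}
\end{center}

We begin with the algorithm. Given a Hilbert--Schmidt operator $A=U\Sigma V^T$, one applies $A$ to $\ell$ random sketch vectors and returns $\hat A=PA$, where $P$ is the orthogonal projector onto the span of the images. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values and $\Sigma_\perp=\mathrm{diag}(\sigma_{k+1},\sigma_{k+2},\dots)$, so that $\|\Sigma_\perp\|_{HS}$ is the optimal rank-$k$ error. For a Gaussian sketch with $\ell\ge k+2$, Halko, Martinsson and Tropp~\cite{HMT} showed that
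\begin{equation}\label{eq:hmt}
\E\|A-\hat A\|_{HS}^2\le\Big(1+\frac{k}{\ell-k-1}\Big)\|\Sigma_\perp\|_{HS}^2 .
\end{equation}
Kressner--Persson--Uschmajew~\cite{KPU} carried this to infinite dimensions, and Epperly--Webber~\cite{EW} found its sharp form for rotation-invariant sketches.

Sub-Gaussian sketches were studied by Saibaba--Mi{\k{e}}dlar~\cite{SM} for matrices and by Lynch-Davies--Webb~\cite{LW} for operators. Throughout, $L=\log(eK)$ and
\begin{equation}\label{eq:ab}
(a,b)=(1.32,\ 1.12)\quad\text{if }K=1,\qquad (a,b)=(3.84KL,\ 1.58K\sqrt L)\quad\text{if }K>1 .
\end{equation}

\begin{theorem}[Lynch-Davies, Webb {\cite[\S3.3]{LW}}]\label{thm:old}
Let the sketch consist of $\ell$ independent isotropic sketch functionals with sub-Gaussian norm at most $K$. Let $u,t\ge0$, and suppose $D=\sqrt\ell-K\sqrt k-a-bt>0$. With probability at least $1-e^{\ell(1/2-u)/6}-e^{-t^2/2}$,
\[
\|A-\hat A\|_{HS}^2\le\Big(1+\frac{\ell(1+K^2u)}{D^2}\Big)\|\Sigma_\perp\|_{HS}^2 .
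\]
\end{theorem}

The factor here always exceeds $2$, and its authors ask for a bound that tends to $1$ as \eqref{eq:hmt} does. Under the same hypotheses and with a smaller failure probability, our Theorem~\ref{thm:main} gives the factor
\begin{equation}\label{eq:newfactor}
1+\frac{K^2k}{D\,(D+2K\sqrt k)}\ \approx\ 1+\frac{k}{\ell/K^2-k}.
\end{equation}
This is a consequence of a stronger bound, which depends on the whole spectrum and involves no target rank. Theorem~\ref{thm:sharp} shows that the stronger bound is attained on every operator, up to a lower-order change in $\ell$.

The order $1+O(k/\ell)$ is not the new point. It can be obtained, with a loss in the constants and the probability, from subspace embeddings and approximate matrix multiplication~\cite{Sarlos,CW}; this is the route suggested in~\cite{LW}, and see also~\cite{TW}. The closest precise result is that of Derezi\'nski--Liang--Liao--Mahoney~\cite{DLLM}. They identified the function $\cE_A$ of Definition~\ref{def:E} as an approximation to the mean error, assuming a Hanson--Wright inequality and that $\ell$ is below the stable rank of $A$. Related formulas appear in~\cite{DR,CM} under concentration or independence assumptions, and in~\cite{AGH} for Gaussian sketches. Yang~\cite{Yang} compares general sketches with Gaussian ones on inputs with random singular vectors. In the class considered here quadratic forms need not concentrate, and the Gaussian prediction $\cE_A(\ell)$ is false in general.

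Our method is the barrier argument of Batson--Spielman--Srivastava~\cite{BSS}, in the random form developed in~\cite{SV,Yaskov,CT}. Webb--Lynch-Davies~\cite{WL} used it to bound the smallest singular value of a sub-Gaussian matrix, and that bound is one input to Theorem~\ref{thm:old}. We instead attach the barrier to the residual operator of the algorithm, so that the barrier reaches zero exactly when the desired accuracy is reached. The sketch is never split into leading and trailing blocks. Adjusting a regularisation parameter one sample at a time is also the strategy of Cheng--Montanari~\cite{CM}.

Section~2 constructs the barrier. Section~3 contains the error bounds, followed by the probabilistic estimates that they use. Section~4 compares the bounds numerically, and Section~5 concludes.

\section{Sketch Functionals and the Residual Resolvent}

\subsection{Definitions}

Let $\mathcal H,\mathcal K$ be real separable Hilbert spaces, and let $A:\mathcal H\to\mathcal K$ be Hilbert--Schmidt. We use the framework of~\cite{LW}, and write $x^Ty$ for the inner product.

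\begin{definition}
A \emph{sketch functional} is a bounded linear map $\ess$ from $\mathcal H$ to the centred random variables in $L^2(\PP)$. It is \emph{isotropic with sub-Gaussian norm at most $K$}, where $K\ge1$, if
\[
\E[\ess(x)^2]=\|x\|^2\quad\text{and}\quad \E[e^{\ess(x)}]\le e^{K^2\|x\|^2/2}\qquad\text{for all }x\in\mathcal H .
\]
A \emph{$K$-sketch of size $\ell$} is a list of $\ell$ independent functionals of this kind. They need not be identically distributed.
\end{definition}

If $B:\mathcal H\to\mathcal K$ is Hilbert--Schmidt, then $B\ess$ denotes the $\mathcal K$-valued random vector with $x^T(B\ess)=\ess(B^Tx)$. It has covariance $BB^T$. A \emph{quadratic form with weights $z_i$} is a variable $\sum_iz_i\,\ess(e_i)^2$, where the $e_i$ are orthonormal and the $z_i\ge0$ are summable. For example, $\|B\ess\|^2$ is a quadratic form whose weights are the squared singular values of $B$.

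\begin{definition}[cf.~\cite{DLLM}]\label{def:E}
For $m>0$, let
\[
\cE_A(m)=\inf\Big\{x>0:\ \sum_i\frac{\sigma_i^2}{x+m\sigma_i^2}\le1\Big\}.
\]
\end{definition}

This function is non-increasing in $m$. Whenever it is positive, the sum equals $1$ at $x=\cE_A(m)$. The sum is at most $k/m+\|\Sigma_\perp\|_{HS}^2/x$, so
\begin{equation}\label{eq:Ek}
\cE_A(m)\le\Big(1+\frac k{m-k}\Big)\|\Sigma_\perp\|_{HS}^2\qquad\text{for every integer }0\le k<m .
\end{equation}

\begin{remark}\label{rem:spike}
Inequality \eqref{eq:Ek} cannot be improved uniformly in $A$. Let $k$ of the $\sigma_i^2$ equal $n$, let $n$ more equal $1/n$, and let the rest vanish. Then $\|\Sigma_\perp\|_{HS}=1$, and the sum tends to $k/m+1/x$ as $n\to\infty$. Hence $\cE_A(m)$ tends to $m/(m-k)$ if $m>k$, and to infinity otherwise.
\end{remark}

\subsection{Adding One Column}

Fix a Hilbert--Schmidt operator $B$, which will be $A$ except in Theorem~\ref{thm:cov}. Put $M=BB^T$ and $y_j=B\ess_j$, and let $P_j$ project orthogonally onto the span of $y_1,\dots,y_j$. For $\gamma\ge0$ define
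\[
M_j=(I-P_j)M(I-P_j),\qquad \Gamma_j(\gamma)=(I-P_j)(I+\gamma M_j)^{-1},\qquad f_j(\gamma)=\tr\big(M\Gamma_j(\gamma)\big).
\]
Thus $f_j(0)=\|(I-P_j)B\|_{HS}^2$ is the squared error after $j$ columns.

In a single step we condition on $y_1,\dots,y_j$, fix $\gamma$, and abbreviate $y=y_{j+1}$, $\Gamma=\Gamma_j(\gamma)$ and $\Gamma'=\Gamma_{j+1}(\gamma)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $M_j$, with orthonormal eigenvectors $\eta_i$, and set
\[
g_i=\frac{\lambda_i}{1+\gamma\lambda_i},\qquad \xi_i=\frac{\eta_i^Ty}{\sqrt{\lambda_i}},\qquad q_n=\sum_ig_i^n\xi_i^2,\qquad r=\sum_ig_i^2 .
\]
The vectors $B^T\eta_i/\sqrt{\lambda_i}$ are orthonormal, so each $q_n$ is a quadratic form in $\ess_{j+1}$. Since $(I-P_j)y=\sum_i\sqrt{\lambda_i}\,\xi_i\eta_i$ almost surely, we have
\[
q_1=y^T\Gamma y,\qquad q_2=y^T\Gamma M\Gamma y,\qquad q_3=y^T\Gamma M\Gamma M\Gamma y .
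\]
Also $f_j(\gamma)=\sum_ig_i$ and $r=\tr(M\Gamma M\Gamma)$. We adopt the convention $0/0=0$.

\begin{lemma}\label{lem:res}
We have $\Gamma'=\Gamma-\Gamma yy^T\Gamma/q_1$. Consequently
\begin{equation}\label{eq:update}
f_{j+1}(\gamma)=f_j(\gamma)-\frac{q_2}{q_1},\qquad r':=\tr(M\Gamma'M\Gamma')=r-2\frac{q_3}{q_1}+\frac{q_2^2}{q_1^2}.
\end{equation}
Moreover, for $0\le\delta\le\gamma$ we have $\delta g_1<1$ and
\begin{equation}\label{eq:shift}
\delta\,\Gamma'M\Gamma'\ \preceq\ \Gamma_{j+1}(\gamma-\delta)-\Gamma'\ \preceq\ \frac{\delta}{1-\delta g_1}\,\Gamma'M\Gamma' .
\end{equation}
\end{lemma}

\begin{proof}
If $q_1=0$ then $y\in\mathrm{ran}\,P_j$ and $\Gamma'=\Gamma$. Otherwise, note that $\Gamma x$ is the unique $z\perp\mathrm{ran}\,P_j$ with $(I+\gamma M)z-x\in\mathrm{ran}\,P_j$. The vector $\Gamma x-\Gamma y\,(y^T\Gamma x)/q_1$ has these two properties for $P_{j+1}$. This proves the formula for $\Gamma'$, and \eqref{eq:update} follows by taking traces.

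For \eqref{eq:shift}, diagonalise $M_{j+1}$ on the range of $I-P_{j+1}$. For an eigenvalue $\lambda$, with $g=\lambda/(1+\gamma\lambda)$,
\[
\frac1{1+(\gamma-\delta)\lambda}-\frac1{1+\gamma\lambda}=\frac{\delta}{1-\delta g}\cdot\frac{\lambda}{(1+\gamma\lambda)^2}.
\]
Since $M_{j+1}$ is a compression of $M_j$, we have $0\le g\le g_1$. Finally, $\gamma g_1<1$.
\end{proof}

\subsection{The Barrier}

We will always scale the problem so that the target is $1$. Define
\[
N_j=\min\{\gamma\ge0:\ f_j(\gamma)\le1\}.
\]
The sequence $N_j$ is non-increasing by \eqref{eq:update}, and $N_j=0$ if and only if $\|(I-P_j)B\|_{HS}^2\le1$. If $N_j>0$ and we take $\gamma=N_j$, then
\[
\sum_ig_i=1,\qquad r\le g_1\le\rho(N_j),\qquad\text{where }\rho(x):=\min(1,1/x).
\]
One can think of $N_j$ as the number of Gaussian samples still needed. The next lemma adapts the lower-barrier step of~\cite{SV} and~\cite[\S3.2]{WL} to compressions. It retains the decrease from $r$ to $r'$, which improves the constants.

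\begin{lemma}\label{lem:step}
Suppose $N=N_j>0$, and take $\gamma=N$. Put
\[
w_i=\frac{g_i^2}{r},\qquad z_i=g_i+w_i(g_1-g_i),\qquad X=\sum_iw_i\xi_i^2,\qquad Z=\sum_iz_i\xi_i^2 .
\]
Then $N_{j+1}\le(N-X/Z)_+$. The weights satisfy $\sum_iw_i=1$ and, with $\bar g=\sum_iw_ig_i$,
\[
\sum_iz_i=1+g_1-\bar g,\qquad z_i\le\min\big(g_1,\tfrac54g_i\big),\qquad \sum_iz_i^2\le g_1 .
\]
\end{lemma}

\begin{proof}
We may assume $q_1>0$. Cauchy--Schwarz gives $q_2^2\le q_1q_3$, so $r'\le r-q_3/q_1$ by \eqref{eq:update}. Since $X=q_2/r$ and $Z=q_1+(g_1q_2-q_3)/r$, the step $\delta=\min(N,X/Z)$ satisfies
\[
\frac1\delta-g_1\ \ge\ \frac{rq_1-q_3}{q_2}\ \ge\ \frac{q_1r'}{q_2}.
\]
By \eqref{eq:update} and \eqref{eq:shift}, $f_{j+1}(N-\delta)\le1-q_2/q_1+r'/(1/\delta-g_1)\le1$. This is the first claim.

The formula for $\sum_iz_i$ is immediate, and $z_i\le g_1$ because $w_i\le1$. Write $x=g_i/g_1$. As $w_i\le x^2$, we have $z_i-g_i\le g_ix(1-x)\le g_i/4$. Lastly,
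\[
g_1-\sum_iz_i^2=\sum_{i\ge2}(g_1-g_i)\,g_i\Big(1-2w_i-w_i^2\,\frac{g_1-g_i}{g_i}\Big).
\]
For $i\ge2$ we have $w_i\le x^2/(1+x^2)$, so the last factor is at least $(1-x^3)/(1+x^2)^2\ge0$.
\end{proof}

\section{Sub-Gaussian Sketches}

\subsection{Error Bounds for Low-Rank Approximation}

The proofs in this subsection call on three lemmas from Section~\ref{sec:prob}. Let $\kappa=3$ if $K=1$ and $\kappa=2b^2$ if $K>1$; Lemma~\ref{lem:mom} shows that $\kappa$ bounds the fourth moments. Put $c=\kappa-\frac12$ and $h=\log\kappa$. In both cases
\begin{equation}\label{eq:consts}
c\le2b^2,\qquad \kappa\le5K^2L,\qquad h\le\log5+2(L-1)+\log L\le3L-1.39 .
\end{equation}
The number of columns needed to lower the barrier by one unit near $x$ will be governed by
\[
\phi(x)=\begin{cases}1+\frac52\rho(x),&K=1,\\[2pt] K^2\big(1+2\sqrt{h\rho(x)}+(1+2h)\rho(x)\big),&K>1,\end{cases}
\qquad\text{and we set}\quad T(m)=\int_0^m\phi(x)\,dx .
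\]
The integral $\Lambda(m)=\int_0^m\rho$ equals $m$ for $m\le1$ and $\log(em)$ for $m\ge1$. Concavity of the logarithm gives $\Lambda(m)\le2\sqrt m/y+2\log y-1$ for $y\ge2$; the range $m\le1$ is checked at its endpoints. Taking $y=2,4,16$,
\begin{equation}\label{eq:Lambda}
\Lambda(m)\le\min\Big(\sqrt m+0.39,\ \frac{\sqrt m}2+1.78,\ \frac{\sqrt m}8+4.55\Big).
\end{equation}
We also use $\int_0^m\sqrt\rho\le2\sqrt m$.

\begin{theorem}\label{thm:main}
Let $A$ be Hilbert--Schmidt, and let $\hat A$ be computed from a $K$-sketch of size $\ell$. Let $t\ge0$ satisfy $\sqrt\ell>a+bt$, with $a,b$ as in \eqref{eq:ab}, and put
\[
m=\frac{(\sqrt\ell-a-bt)^2}{K^2}.
\]
With probability at least $1-e^{-t^2/2}$, simultaneously for all integers $0\le k<m$,
\begin{equation}\label{eq:main}
\|A-\hat A\|_{HS}^2\ \le\ \cE_A(m)\ \le\ \Big(1+\frac k{m-k}\Big)\|\Sigma_\perp\|_{HS}^2 .
\end{equation}
More precisely, for every $m>0$ with $T(m)<\ell$,
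\begin{equation}\label{eq:fine}
\PP\big(\|A-\hat A\|_{HS}^2>\cE_A(m)\big)\le\exp\Big(-\frac{(\sqrt\ell-\sqrt{T(m)})^2}{c}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\underline{Step 1: Proof of \eqref{eq:fine}.}
Fix $x>\cE_A(m)$. Scaling $A$, we may assume $x=1$. Then $f_0(m)\le1$, so $N_0\le m$. For $\theta>0$ let
\[
W(N)=e^{\theta T(N)}\mathbf 1_{N>0},\qquad \psi=\frac\theta{1+c\theta}.
\]
Condition on $y_1,\dots,y_j$, and suppose $N_j>0$. By Lemmas~\ref{lem:mom} and~\ref{lem:drift}, the variables of Lemma~\ref{lem:step} satisfy $\E X=1$, $\E X^2\le\kappa$ and $\E[XZ]\le\phi(N_j)$. Lemma~\ref{lem:exp} therefore gives
\[
\E[W(N_{j+1})\mid y_1,\dots,y_j]\le e^{-\psi}W(N_j).
\]
This also holds if $N_j=0$, as both sides vanish. Hence
\[
\PP\big(\|A-\hat A\|_{HS}^2>x\big)=\PP(N_\ell>0)\le\E W(N_\ell)\le e^{\theta T(m)-\ell\psi}.
\]
Choose $\theta$ so that $1+c\theta=\sqrt{\ell/T(m)}$. The right-hand side becomes that of \eqref{eq:fine}, and we let $x\downarrow\cE_A(m)$.

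\underline{Step 2: Bounding $T$.}
If $K=1$, then \eqref{eq:Lambda} gives $T(m)\le m+2.5\sqrt m+1\le(\sqrt m+1.25)^2$. If $K>1$, we use \eqref{eq:consts}, \eqref{eq:Lambda} and $4\sqrt h\le3+4h/3$ to get
\[
\frac{T(m)}{K^2}\le m+\Big(4\sqrt h+h+\frac12\Big)\sqrt m+1.78(1+2h)\le m+7.3L\sqrt m+10.7L\le(\sqrt m+3.65L)^2 .
\]
In both cases $\sqrt{T(m)}<K\sqrt m+a$. For the value of $m$ in \eqref{eq:main} this means $\sqrt\ell-\sqrt{T(m)}>bt$. Since $c\le2b^2$, the claim follows from \eqref{eq:fine} and \eqref{eq:Ek}.
\end{proof}

\begin{remark}\label{rem:compare}
The condition $k<m$ is the condition $D>0$ of Theorem~\ref{thm:old}, and the factor in \eqref{eq:main} equals \eqref{eq:newfactor}. The ratio of the new excess over $1$ to the old one is
\[
\frac{K^2k}{\ell}\cdot\frac{D}{D+2K\sqrt k}\cdot\frac1{1+K^2u}<1 .
\]
So Theorem~\ref{thm:main} strictly improves Theorem~\ref{thm:old} for all values of its parameters.

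The computer-assisted constants in~\cite{WL} allow $a$ in Theorem~\ref{thm:old} to be lowered to $a'=0.42$ for $K=1$ and $a'=2.45KL$ for $K>1$. If $D\ge a-a'$, the excess in that version is at least $\ell/(2D)^2\ge K\sqrt k/D$, while ours is at most $K\sqrt k/(2D)$. We claim no improvement over that version in the narrow window $|D|<a-a'$.
\end{remark}

To show that $\ell/K^2$ is the right count, we discard Gaussian columns at random. This distribution comes from Vershynin~\cite[Remark~5.42]{Ver}, and was used in~\cite{WL} for singular values. Let
\begin{equation}\label{eq:thin}
\ess=K\chi\,\mathbf g,
\end{equation}
where $\mathbf g$ is an isotropic Gaussian functional and $\chi$ is an independent Bernoulli variable with mean $K^{-2}$. This functional is isotropic, and $\E e^{\ess(x)}=1-K^{-2}+K^{-2}e^{K^2\|x\|^2/2}\le e^{K^2\|x\|^2/2}$.

\begin{theorem}\label{thm:sharp}
Let $A$ be any Hilbert--Schmidt operator, and let $\hat A$ be computed from $\ell$ independent copies of \eqref{eq:thin}. Put $n=\ell/K^2$. For $u\ge1$, with probability at least $1-(2n+1)e^{-u}$,
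\[
\|A-\hat A\|_{HS}^2\ \ge\ \cE_A\big((\sqrt n+11\sqrt u)^2\big).
\]
\end{theorem}

\begin{proof}
Let $m=(\sqrt n+11\sqrt u)^2$. We may assume $\cE_A(m)>0$, and scale $A$ so that $\cE_A(m)=1$. Then $N_0=m$, and it suffices to show $N_\ell>0$. Call step $j+1$ \emph{active} if $\chi_{j+1}=1$ and $N_j\ge100u$. A step with $\chi_{j+1}=0$ does not move the barrier.

\underline{Step 1: One active step.}
The factor $K$ does not affect the span, so we may take the $\xi_i$ to be independent standard normals. Write $N=N_j$ and $\delta=N_j-N_{j+1}$, take $\gamma=N$, and let $X=q_2/r$. The left inequality in \eqref{eq:shift} gives $1\ge1-q_2/q_1+\delta r'$. Also $r'\ge r-2g_1q_2/q_1$ by \eqref{eq:update}. Therefore
\[
\delta\,(q_1-2g_1X)\le X .
\]
The Laurent--Massart inequalities~\cite[Lemma~1]{LM} state that, for weights $z_i\ge0$, each of the events
\[
\sum_iz_i(\xi_i^2-1)\le-2\|z\|_2\sqrt u,\qquad \sum_iz_i(\xi_i^2-1)\ge2\|z\|_2\sqrt u+2\|z\|_\infty u
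\]
has probability at most $e^{-u}$. Recall that $r\le g_1\le1/N$. Outside an event of conditional probability $2e^{-u}$, we thus have $q_1\ge1-2\sqrt{u/N}$ and $X\le5u$. As $N\ge100u$, these imply $q_1-2g_1X\ge1-3\sqrt{u/N}$. This last expression is the derivative of the convex function $G(N)=(\sqrt N-3\sqrt u)^2$, so
\begin{equation}\label{eq:G}
G(N_j)-G(N_{j+1})\le X .
\end{equation}
Each step is active with conditional probability at most $K^{-2}$. Hence \eqref{eq:G} holds at all active steps with probability at least $1-2ne^{-u}$.

\underline{Step 2: Summing the steps.}
Let $X_{j+1}=X$ at an active step, and $X_{j+1}=0$ otherwise. Since $X$ is a convex combination of squared standard normals, for $0<\theta<1/2$ we have
\[
\E[e^{\theta X_{j+1}}\mid y_1,\dots,y_j]\le1+\frac{(1-2\theta)^{-1/2}-1}{K^2}\le\exp\Big(\frac{\theta}{K^2(1-2\theta)}\Big).
\]
The minimum over $\theta$ of $u/\theta+n/(1-2\theta)$ is $(\sqrt n+\sqrt{2u})^2$. By Markov's inequality, $\sum_jX_j$ is at most this number with probability at least $1-e^{-u}$.

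Suppose both events occur. We have $N_0\ge100u$. If $N_0,\dots,N_j\ge100u$, then
\[
G(N_{j+1})\ge(\sqrt n+8\sqrt u)^2-(\sqrt n+\sqrt{2u})^2\ge49u,
\]
which forces $N_{j+1}\ge100u$. By induction $N_\ell>0$.
\end{proof}

\begin{corollary}\label{cor:compare}
\begin{enumerate}
\item Let $\hat A$ come from a $K$-sketch of size $\ell$, and $\hat A_G$ from an isotropic Gaussian sketch of size $n$. If $t\ge0$, $u\ge1$ and $\sqrt\ell\ge K(\sqrt n+11\sqrt u)+a+bt$, then
\[
\PP\big(\|A-\hat A\|_{HS}\le\|A-\hat A_G\|_{HS}\big)\ge1-e^{-t^2/2}-(2n+1)e^{-u}.
\]
\item Fix $K$, and let $k\to\infty$ with $\ell/k\to\varrho$. Consider the numbers $x$ for which $\|A-\hat A\|_{HS}^2\le x\|\Sigma_\perp\|_{HS}^2$ holds with probability tending to one, uniformly over operators and $K$-sketches. If $\varrho>K^2$, their infimum is $\varrho/(\varrho-K^2)$. If $\varrho<K^2$, there are none.
\end{enumerate}
\end{corollary}

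\begin{proof}
For the first claim, combine Theorem~\ref{thm:main}, the case $K=1$ of Theorem~\ref{thm:sharp}, and the monotonicity of $\cE_A$. For the second, take $t=\sqrt u=k^{1/4}$. In both theorems $\cE_A$ is then evaluated at $(\varrho/K^2+o(1))k$. Apply the lower bound to the operators of Remark~\ref{rem:spike}.
\end{proof}

When $K=1$, as for Rademacher sketches, Theorems~\ref{thm:old} and~\ref{thm:main} both ask for $\ell-k$ of order $t\sqrt k$. Much less is enough, again with no independence between coordinates.

\begin{theorem}\label{thm:one}
Let $1\le k\le\mathrm{rank}\,A$, and let $\hat A$ be computed from a $1$-sketch of size $\ell=k+p$. Let $t>0$, and suppose that
\[
p_*=p-\tfrac52\log(e\ell)-2t\sqrt{p+\log(ek)}-\tfrac12t^2>0 .
\]
With probability at least $1-e^{-t^2/2}$,
\[
\|A-\hat A\|_{HS}^2\le\Big(1+\frac k{p_*}\Big)\|\Sigma_\perp\|_{HS}^2 .
\]
\end{theorem}

\begin{proof}
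\underline{Step 1: Raising the leading singular values.}
We use a monotonicity idea from~\cite{WC,EW}. Form $\tilde A$ from $A$ by replacing $\sigma_2,\dots,\sigma_k$ with $\sigma_1$, and let $\tilde P$ be its sketched projector. Then $A=F\tilde A$ with $\|F\|_2\le1$, and the range of $F\tilde P\tilde A$ lies in that of $P$. Hence
\[
\|(I-P)A\|_{HS}\le\|A-F\tilde P\tilde A\|_{HS}\le\|(I-\tilde P)\tilde A\|_{HS}.
\]
As $\Sigma_\perp$ is unchanged, we may assume $\sigma_1=\dots=\sigma_k$.

\underline{Step 2: The variance of the steps.}
The top eigenspace of $M$ meets the range of $I-P_j$ in dimension at least $k-j$. So $g_1$ has multiplicity at least $\max(k-j,1)$. By Lemma~\ref{lem:mom}, the variable $X$ at step $j+1$ has conditional variance at most $2\sum_iw_i^2\le2w_1\le2/\max(k-j,1)$. These bounds sum to at most $\nu=2(p+\log(ek))$.

Put $m=k+p_*$. Repeating Step~1 of the proof of Theorem~\ref{thm:main} with the second part of Lemma~\ref{lem:exp} gives, for $0<\theta<1$,
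\[
\PP\big(\|A-\hat A\|_{HS}^2>\cE_A(m)\big)\le\exp\Big(-\theta\big(\ell-T(m)\big)+\frac{\theta^2\nu}{1-\theta}\Big).
\]
Since $1\le m\le\ell$, we have $T(m)\le m+\frac52\log(e\ell)$, and so $\ell-T(m)\ge t\sqrt{2\nu}+t^2/2$. With $\theta=t/(t+\sqrt{2\nu})$ the exponent is at most $-t^2/2$. Now apply \eqref{eq:Ek}.
\end{proof}

Thus an oversampling of $p=O(\log k+t^2)$ suffices. Once $p$ is much larger than $\log k+t^2$, we have $p_*=(1-o(1))p$, which recovers the constant in \eqref{eq:hmt} with high probability.

We turn to sketches with a general covariance operator, as studied in~\cite{BT,PBK} for Gaussian distributions and in~\cite{LW} for sub-Gaussian ones. Write $V_k$ and $V_\perp$ for the leading $k$ and the remaining right singular vectors of $A$, and similarly $U_k$ and $U_\perp$.

\begin{theorem}\label{thm:cov}
Let $C$ be a bounded symmetric positive semi-definite operator on $\mathcal H$, and let $\hat A$ be computed from $C^{1/2}\ess_1,\dots,C^{1/2}\ess_\ell$, where the $\ess_j$ form a $K$-sketch. Let $t\ge0$ satisfy $\sqrt\ell>12KL+bt$, and put
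\[
m=\frac{(\sqrt\ell-12KL-bt)^2}{K^2},\qquad M=ACA^T .
\]
Fix $\gamma_0>0$ with $\tr\big(\gamma_0M(I+\gamma_0M)^{-1}\big)\le m$. With probability at least $1-(\ell+1)e^{-t^2/2}$,
\begin{equation}\label{eq:cov}
\|A-\hat A\|_{HS}^2\le\tr\big(A^T(I+\gamma_0M)^{-1}A\big).
\end{equation}
In particular, if $k<m$ and $\sigma:=\sigma_k(V_k^TC^{1/2})>0$, then with the same probability
\begin{equation}\label{eq:covk}
\|A-\hat A\|_{HS}^2\le\|\Sigma_\perp\|_{HS}^2+\frac{\|\Sigma_\perp V_\perp^TC^{1/2}\|_{HS}^2}{\sigma^2}\cdot\frac m{m-k}.
\end{equation}
\end{theorem}

\begin{proof}
Take $B=AC^{1/2}$. Rescaling $C$ does not change $\hat A$, so we may assume $\gamma_0=m$. Then $N_0\le m$. Introduce a second barrier by
\[
f_j^A(\gamma)=\tr\big(A^T\Gamma_j(\gamma)A\big),\qquad N_j^A=\min\{\gamma\ge0:\ f_j^A(\gamma)\le f_0^A(m)\},\qquad N_j^*=\max(N_j,N_j^A).
\]
The sequence $N_j^A$ is non-increasing and at most $m$. Inequality \eqref{eq:cov} holds if $N_\ell^*=0$.

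\underline{Step 1: Moving the second barrier.}
Suppose $N=N_j^*>0$, and take $\gamma=N$. Then $\sum_ig_i\le1$ and $g_1\le\rho:=\rho(N)$. Let $s=\|B^T\Gamma A\|_{HS}^2$ and $s'=\|B^T\Gamma'A\|_{HS}^2$. If $s=0$, then $s'=0$ almost surely, and $N_{j+1}^A=0$ by \eqref{eq:shift}. Otherwise put
\[
X=\frac{\|A^T\Gamma y\|^2}{s},\qquad Z=q_1+2\sqrt{g_1Xq_1}+2g_1X .
\]
Here $X$ is a quadratic form whose weights sum to $1$. Lemma~\ref{lem:res} and $\|B^T\Gamma y\|^2=q_2\le g_1q_1$ give
\[
f_{j+1}^A(N)=f_j^A(N)-\frac{sX}{q_1},\qquad \sqrt{s'}\le\sqrt s\,\Big(1+\sqrt{g_1X/q_1}\Big).
\]
If $X>0$, the step $\delta=\min(N,X/Z)$ satisfies
\[
\frac1\delta-g_1\ge\frac{q_1}X\Big(1+\sqrt{g_1X/q_1}\Big)^2\ge\frac{q_1s'}{sX}.
\]
By \eqref{eq:shift}, $f_{j+1}^A(N-\delta)\le f_j^A(N)$. So $N_{j+1}^A\le(N-X/Z)_+$, which is also true if $X=0$.

Lemma~\ref{lem:mom} and \eqref{eq:consts} give $\E[Xq_1]\le K^2(1+\sqrt{6L\rho})^2$ and $\E X^2\le5K^2L$. By Cauchy--Schwarz,
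\[
\E[XZ]\le\Big(\sqrt{\E[Xq_1]}+\sqrt{\rho\,\E X^2}\Big)^2+\rho\,\E X^2\le K^2\big(1+10\sqrt{L\rho}+27L\rho\big)=:\phi_*(N).
\]

\underline{Step 2: Combining the barriers.}
Let $T_*(x)=\int_0^x\phi_*$ and $W(x)=e^{\theta T_*(x)}\mathbf 1_{x>0}$, with $\psi=\theta/(1+c\theta)$. Since $\phi_*\ge\phi$, the proof of Theorem~\ref{thm:main} gives $\E W(N_j)\le e^{\theta T_*(m)-j\psi}$. By Step~1 and Lemma~\ref{lem:exp},
\[
\E W(N_{j+1}^*)\le\E W(N_{j+1}^A)+\E W(N_{j+1})\le e^{-\psi}\,\E W(N_j^*)+e^{\theta T_*(m)-(j+1)\psi}.
\]
By induction, $\PP(N_\ell^*>0)\le(\ell+1)e^{\theta T_*(m)-\ell\psi}$. From \eqref{eq:Lambda},
\[
T_*(m)\le K^2\big(m+23.4L\sqrt m+123L\big)<K^2(\sqrt m+12L)^2 .
\]
Optimising $\theta$ as before proves \eqref{eq:cov}.

\underline{Step 3: The rank-$k$ form.}
Let $E=\Sigma_\perp V_\perp^TC^{1/2}$, and fix $\tau>\|E\|_{HS}^2$. The operator $B-U_\perp E$ has rank at most $k$, so the eigenvalues of $M$ after the $k$th sum to at most $\tau$. Hence $\gamma_0=(m-k)/\tau$ is admissible. The right-hand side of \eqref{eq:cov} is the ridge regression value
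\[
\min_R\Big(\|A-BR\|_{HS}^2+\gamma_0^{-1}\|R\|_{HS}^2\Big).
\]
Take $R=(V_k^TC^{1/2})^\dagger V_k^T$. Then $A-BR=U_\perp\Sigma_\perp V_\perp^T-U_\perp ER$, and these two terms are orthogonal. The minimum is therefore at most $\|\Sigma_\perp\|_{HS}^2+\tau/\sigma^2+k/(\gamma_0\sigma^2)$. Letting $\tau\downarrow\|E\|_{HS}^2$ gives \eqref{eq:covk}.
\end{proof}

\begin{remark}
The corresponding bound in~\cite{LW} has $\ell(1+K^2u)/D^2$ in place of $m/(m-k)$. It has a smaller constant in place of $12KL$ and no factor $\ell+1$, so it remains preferable for small sketches.

It is also observed in~\cite{LW} that the available bounds miss the benefit of a well-chosen covariance. Bound \eqref{eq:cov} does show this benefit. Suppose $Cv_i=c_iv_i$ on the right singular vectors, with $c_1\ge c_2\ge\dots>0$, and that $m<\mathrm{rank}\,A$. For the largest admissible $\gamma_0$, the bound is $\sum_i\sigma_i^2(1-\pi_i)$, where $\pi_i=\gamma_0c_i\sigma_i^2/(1+\gamma_0c_i\sigma_i^2)$ and $\sum_i\pi_i=m$. These $\pi_i$ lie above their values for $C=I$ up to some index, and below them afterwards. So the bound is at most $\cE_A(m)$.
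\end{remark}

\begin{corollary}
Let $H$ be symmetric, positive semi-definite and trace-class, and let $\hat H$ be its Nystr\"om approximation. Theorems~\ref{thm:main}, \ref{thm:sharp}, \ref{thm:one} and~\ref{thm:cov} hold with $A=H^{1/2}$ and with the nuclear error $\|H-\hat H\|_*$ in place of $\|A-\hat A\|_{HS}^2$.
\end{corollary}

\begin{proof}
We have $\hat H=H^{1/2}PH^{1/2}$, where $P$ is the sketched projector of $H^{1/2}$~\cite[\S3.3]{LW}. Thus $H-\hat H$ is positive semi-definite with trace $\|(I-P)H^{1/2}\|_{HS}^2$.
\end{proof}

\subsection{Estimates for Quadratic Forms}\label{sec:prob}

It remains to prove the three lemmas. Here $\ess$ is isotropic with sub-Gaussian norm at most $K$. The order $K^2L$ of the fourth moment in the first lemma is known~\cite{JLPY}, but we need the constant.

\begin{lemma}\label{lem:mom}
Let $X$ and $Z$ be quadratic forms in $\ess$, possibly in different orthonormal systems. Suppose the weights of $X$ sum to $1$, and let $z=(z_i)$ be the weights of $Z$. Then $\E X=1$, $\E X^2\le\kappa$ and
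\begin{equation}\label{eq:XZ}
\E[XZ]\le K^2\big(\|z\|_1+2\sqrt h\,\|z\|_2+2h\|z\|_\infty\big).
\end{equation}
If $K=1$, then also $\Var Z\le2\|z\|_2^2$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. We first recall the Gaussian averaging bound of Hsu--Kakade--Zhang~\cite{HKZ}. Let $\zeta_i$ be standard normals, independent of each other and of $\ess$. For finitely many weights,
\[
\E e^{\theta Z}=\E\exp\ess\Big(\sum_i\sqrt{2\theta z_i}\,\zeta_ie_i\Big)\le\prod_i(1-2K^2\theta z_i)^{-1/2}.
\]
By monotone convergence, for any summable weights and $0\le\theta<1/(2K^2\|z\|_\infty)$,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta Z}\le K^2\theta\|z\|_1+\frac{K^4\theta^2\|z\|_2^2}{1-2K^2\theta\|z\|_\infty}.
\end{equation}
Isotropy gives $\E Z=\|z\|_1$ and $\E X=1$. If $K=1$, comparing second-order terms at $\theta=0$ gives $\Var Z\le2\|z\|_2^2$.

\underline{The fourth moment.}
By convexity, $\E X^2\le\kappa$ follows if $\mu:=\E\xi^4\le\kappa$ whenever $\xi=\ess(e)$ with $\|e\|=1$. For $K=1$ this is the variance bound. Let $K>1$, so that $\kappa=4.9928K^2L$. Jensen's inequality for the probability measure $\xi^2d\PP$ gives $\E\xi^{2n}\ge\mu^{n-1}$ for $n\ge1$. Hence
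\[
\frac{\cosh(\lambda\sqrt\mu)-1}{\mu}\le\E\cosh(\lambda\xi)-1\le e^{K^2\lambda^2/2}-1 .
\]
Put $x=\mu/K^2$ and $\lambda=\sqrt\mu/K^2$. Dividing by $e^{x/2}-1$ yields
\[
e^{x/2}+1-e^{-x/2}-e^{-x}\le2K^2x .
\]
Suppose $x>4.9928L$. Then $K^2=e^{2L-2}<e^{0.4006x-2}$ and $1-e^{-x/2}-e^{-x}>0.9$, so
\[
\frac{e^{2+0.0994x}}{2x}\,\big(1+0.9e^{-x/2}\big)<1 .
\]
The first factor is always at least $0.0497e^3>0.998$. For $x\le12$ the second exceeds $1.0022$. For $x\ge12$ the first is increasing and exceeds $1.01$. In either case the product exceeds $1$, a contradiction.

\underline{The mixed moment.}
Two applications of Jensen's inequality for the probability measure $X\,d\PP$ give
\[
\theta\,\E[XZ]-\E[X\log X]\le\log\E e^{\theta Z},\qquad \E[X\log X]\le\log\E X^2\le h .
\]
Insert \eqref{eq:mgf}, and choose $1/\theta=2K^2\|z\|_\infty+K^2\|z\|_2/\sqrt h$. This gives \eqref{eq:XZ}.
\end{proof}

\begin{lemma}\label{lem:drift}
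The variables of Lemma~\ref{lem:step} satisfy $\E[XZ]\le\phi(N)$, conditionally on $y_1,\dots,y_j$.
\end{lemma}

\begin{proof}
Recall that $g_1\le\rho(N)$. For $K>1$, insert $\|z\|_1\le1+g_1$, $\|z\|_2^2\le g_1$ and $\|z\|_\infty\le g_1$ into \eqref{eq:XZ}. For $K=1$, use $\|w\|_2^2\le g_1\bar g/r$ and $\|z\|_2^2\le\frac{25}{16}r$. The variance bound then gives
\[
\E[XZ]\le\|z\|_1+2\|w\|_2\|z\|_2\le1+g_1-\bar g+\tfrac52\sqrt{g_1\bar g}\le1+\tfrac94g_1+\tfrac14\bar g\le1+\tfrac52g_1 .\qedhere
\]
\end{proof}

The last lemma converts these moments into exponential decay. The use of Cauchy--Schwarz on the barrier step is in the spirit of Yaskov~\cite{Yaskov}.

\begin{lemma}\label{lem:exp}
Let $\varphi$ be bounded, positive and non-increasing on $(0,\infty)$. For $\theta>0$ put $W(x)=\exp(\theta\int_0^x\varphi)\mathbf 1_{x>0}$. Fix $N>0$. Let $X,Z,N'$ be non-negative random variables, with $Z>0$ wherever $X>0$, such that
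\[
N'\le(N-X/Z)_+,\qquad \E X=1,\qquad \E X^2\le\kappa,\qquad \E[XZ]\le\varphi(N).
\]
Then
\begin{enumerate}
\item $\E W(N')\le W(N)\exp\big(-\theta/(1+c\theta)\big)$;
\item $\E W(N')\le W(N)\exp\big(-\theta+\theta^2\,\Var X/(1-\theta)\big)$ if $\theta<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=\varphi(N)X/Z$. Then $W(N')\le W(N)e^{-\theta\Delta}$. This is clear if $N'=0$, and otherwise it follows from the monotonicity of $\varphi$. For $\alpha,\beta>0$ put $R=\alpha Z/\varphi(N)+\beta X$. Cauchy--Schwarz gives $1=(\E X)^2\le\E[X/R]\,\E[XR]$, so
\begin{equation}\label{eq:cs}
\E\frac{\Delta}{\alpha+\beta\Delta}=\E\frac XR\ge\frac1{\alpha+\beta\,\E X^2}.
\end{equation}
For the first claim, $e^{-\theta\Delta}\le1-\theta\Delta/(1+\theta\Delta)$ and \eqref{eq:cs} give $\E e^{-\theta\Delta}\le1-\pi$ with $\pi=\theta/(1+\kappa\theta)$. Moreover, $-\log(1-\pi)\ge\pi/(1-\pi/2)=\theta/(1+c\theta)$.

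For the second claim, write
\[
e^{-\theta(\Delta-1)}\le\frac1{1-\theta+\theta\Delta}=\frac1{1-\theta}\Big(1-\frac{\theta\Delta}{1-\theta+\theta\Delta}\Big).
\]
With $\alpha=1-\theta$ and $\beta=\theta$, the right-hand side of \eqref{eq:cs} is $1/(1+\theta\,\Var X)\ge1-\theta\,\Var X$. Hence $\E e^{-\theta(\Delta-1)}\le1+\theta^2\,\Var X/(1-\theta)$.
\end{proof}

\section{Numerical Comparison of the Bounds}

The table lists the factor multiplying $\|\Sigma_\perp\|_{HS}^2$ for $K=1$, with the values $t=2$ and $u=1$ used in the experiments of~\cite{LW}. The entries are evaluations of the formulas, not simulations. A dash means that the bound does not apply. Our entries come from \eqref{eq:main} in the first two rows and from Theorem~\ref{thm:one} in the third.

\begin{center}
\begin{tabular}{r r|c|c|c|c}
$k$ & $\ell$ & Theorem~\ref{thm:old} & Theorem~\ref{thm:old} with $a'=0.42$ & This paper & Gaussian mean \eqref{eq:hmt}\\
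\hline
$50$ & $200$ & $33.4$ & $21.6$ & $1.81$ & $1.34$\\
$100$ & $1000$ & $7.13$ & $6.56$ & $1.15$ & $1.11$\\
$10000$ & $10500$ & -- & -- & $27.2$ & $21.0$
\end{tabular}
\end{center}

\section{Conclusions}

For every Hilbert--Schmidt operator, the worst-case squared error of the randomised SVD over all $K$-sketches of size $\ell$ is $\cE_A(m)$ with $m=(1+o(1))\ell/K^2$, with high probability. The floor of $2$ in Theorem~\ref{thm:old} is therefore an artefact of its proof, whereas the loss of a factor $K^2$ in the sample count is real.

Several questions remain. Theorem~\ref{thm:sharp} matches Theorem~\ref{thm:main} only up to a shift in $\sqrt m$ of order $\sqrt{\log\ell}$, for fixed $K$ and $t$. We have not proved a matching lower bound for $C\ne I$, and we do not know whether the term $\log k$ in Theorem~\ref{thm:one} is needed. Finally, our potential is a trace, so a sharp bound in the spectral norm would require a different argument.

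\end{document}
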